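# Exact Minimax Risk for Multi-sample Estimation of a Low-rank Composition Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A table of $N$ sequencing reads from $n$ samples and $p$ taxa often consists mostly of zeros, and low rank of the composition matrix allows the samples to be pooled. For rank $r$, Cao, Zhang & Li (2020) obtained errors of order $r(n+p)\log(n+p)/N$ and lower bounds of order $r(n+p)/N$. This paper closes the gap to a factor $1+o(1)$. For fixed rank, and under a condition on leverage, the minimax Kullback–Leibler risk is asymptotic to $\{(r-1)n+rp\}/(2N)$, whatever the fixed bounds on the entries. For growing rank, and with no condition on leverage, the minimax normalized squared Frobenius risk is asymptotic to $\{\beta(r-1)n+rp\}/N$, where $\beta/p$ bounds the entries. Neither result assumes anything about the nonzero singular values, and both allow almost all counts to be zero. Polynomial-time estimators approach both constants arbitrarily closely.

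*Keywords:* Bethe Hessian; Kullback–Leibler divergence; Microbiome; Minimax constant; Poisson-multinomial distribution.

## 1. Introduction

Microbiome studies measure the composition of a bacterial community by counting reads. Rare taxa are frequently missed, so sample proportions are unreliable. Cao, Zhang & Li (2020) estimated all compositions jointly by a nuclear norm penalized likelihood. Suppose that the composition matrix $X^*$ has rank at most $r$ and entries in $[\alpha/p,\beta/p]$, that sequencing depths are comparable, and that $N\ge(n+p)\log(n+p)$. Their Theorem 1 states that, with high probability,

$$\frac pn\|\hat X-X^*\|_F^2+\frac1n\sum_{i=1}^nD_{KL}(X_i^*,\hat X_i)\le C\,\frac{r(n+p)\log(n+p)}N.\tag{1}$$

The constant grows polynomially in $\beta$ and $1/\alpha$. Their lower bound has no logarithm and has an unspecified constant.

Related work since then has concerned rates. McRae & Davenport (2021) found the Frobenius risk of Poisson denoising up to a universal constant and additive logarithmic terms, while their bound for multinomial rows retains a logarithmic factor. Zhu et al. (2022) obtained analogues of (1) for Markov chains. Jain & Orlitsky (2020), Chhor et al. (2024) and Tang et al. (2026) proved nearly optimal $\ell_1$ or Frobenius bounds for low-rank probability arrays. Liu & Weng (2024) removed logarithms in matrix completion, and Compton et al. (2026) found the order of the Kullback–Leibler risk for mixtures of known components.

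Leading constants are known in other models. Braess & Sauer (2004) treated one multinomial distribution on a fixed alphabet. Optimal singular value shrinkage is understood for white noise (Nadakuditi, 2014; Gavish & Donoho, 2017), including losses with separate row and column weights (Leeb, 2021). For general variance profiles, Behne & Reeves (2022), Guionnet et al. (2022) and Mergny et al. (2024) derived Bayes risks or spectral thresholds when the profile and a prior for the factors are given. Here the profile is the unknown matrix itself. The Kullback–Leibler loss has local weights $1/X^*_{ij}$, which need not factor over rows and columns. A minimax bound must also cover matrices whose singular values lie far above, near and below the noise level at once.

This paper replaces the right-hand side of (1) by exact asymptotic constants. The main step is a trace inequality, Lemma A1. It bounds the error at a fixed point of linear message passing by the number of parameters, for every variance profile and every signal strength. We turn this bound into an estimator by finding subspaces whose dimension is a small fraction of $n+p$, and then reducing that dimension with a small share of fresh reads.

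## 2. A multinomial model for microbiome count data

Conditional on the depths $N_1,\dots,N_n$, the rows of the count matrix are independent, with $W_i\sim\mathrm{Mult}(N_i,X_i^*)$. Write $N=\sum_iN_i$, $N_0=\min_iN_i$ and $\ell=n+p$.

Fix $0<\alpha<1<\beta$. Let $\mathbb B(r)$ be the class in (1), consisting of the $n\times p$ matrices with unit row sums, rank at most $r$ and entries in $[\alpha/p,\beta/p]$. The subclass $\mathbb B(r,\mu)$ requires the orthogonal projections onto the column and row spaces to have diagonal entries at most $\mu/n$ and $\mu/p$, respectively. The losses are

$$L_{KL}=\sum_iN_iD_{KL}(X_i^*,\hat X_i),\qquad L_F=p\sum_iN_i\|\hat X_i-X_i^*\|^2.$$

For equal depths these are $N$ times the two terms in (1). With $\Theta_{ij}=(pN_i)^{1/2}X^*_{ij}$, and $\hat\Theta$ related to $\hat X$ in the same way, $L_F=\|\hat\Theta-\Theta\|_F^2$. The unit vector $\phi$ with $\phi_i=(N_i/N)^{1/2}$ lies in the column space of $\Theta$, because the rows of $X^*$ sum to one.

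Throughout, $r\ge2$ and

$$d=(r-1)n+rp,\qquad d_\beta=\beta(r-1)n+rp.$$

Both are at least $r\ell/2$. Limits are taken along sequences with $\ell\to\infty$. The upper bounds assume

$$\ell\log N=o(nN_0).\tag{2}$$

For comparable depths, (2) holds whenever the right-hand side of (1) tends to zero.

## 3. Estimation of the composition matrix and computational algorithm

### 3.1. Splitting the reads

Fix $0<\epsilon\le1/8$ and order the reads of each sample at random. A *batch of size $s$* takes the next $\mathrm{Pois}(sN_i)$ reads from sample $i$. Its counts $W'$ are recorded as $Y_{ij}=s^{-1}(p/N_i)^{1/2}W'_{ij}$. We use a main batch of size $t=1-4\epsilon$, and total size at most $\epsilon$ for each of three purposes: a pilot estimate, halving and validation. If the reads run out, we return the uniform composition matrix.

That event has probability at most $n\exp(-\epsilon^2N_0/2)=O(N^{-2})$. All our outputs have loss $O(N)$, so events this rare can be ignored. We therefore treat batches as independent, with independent scaled Poisson entries satisfying

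$$EY_{ij}=\Theta_{ij},\qquad \operatorname{var}Y_{ij}=pX^*_{ij}/s.$$

*Poisson noise with jump $h$* means $h(\pi-E\pi)$, where $\pi$ is Poisson. Artificial noise added to an entry is independent Poisson noise with the same jump as that entry.

### 3.2. Successive halving

Suppose that $P$ and $P'$ are orthogonal projections on $\mathbb R^n$ and $\mathbb R^p$, each of rank at most $m$, where $m\ge2r$.

**Algorithm 1.** Round $m$ up to the form $2^{J+1}r$, and put $m_k=2^{-k}m$, $P_0=P$ and $P_0'=P'$. For $k=0,\dots,J$, draw a batch $Y_k$ of size $t_k=\epsilon2^{-k/2}/4$ and form $A_k=P_kY_kP_k'$. If $k<J$, let $P_{k+1}$ and $P'_{k+1}$ project onto the leading $m_{k+1}$ left and right singular vectors of $A_k$, omitting those with singular value zero. Return $A_J$.

**Proposition 1.** *For fixed $P,P'$ and $X^*\in\mathbb B(r)$, we have $E\|A_J-P\Theta P'\|_F^2\le C\beta rm/\epsilon$, where $C$ is universal.*

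It is therefore enough to find good subspaces of dimension $O(\epsilon^3\ell)$.

### 3.3. Estimation under Kullback–Leibler loss

Let $\mathcal V$ be the set of all $\ell$ samples and taxa. A *field* is a family $x=(x_i)_{i\in\mathcal V}$ with $x_i\in\mathbb R^r$. It has $r$ *components* in $\mathbb R^{\mathcal V}$. A matrix indexed by $\mathcal V$ acts on each component, and a family $M=(M_i)$ of $r\times r$ matrices acts by $(Mx)_i=M_ix_i$. For symmetric weights $w_{ij}\ge0$, define

$$\mathcal S[M]_i=\sum_jw_{ij}M_j.$$

**Algorithm 2.**

1. Compute the pilot $\tilde X$ of Lemma A3 and clip $p\tilde X$ to $[\alpha,\beta]$. Put $\epsilon'=\alpha\epsilon/6$. Cluster the rows of $p\tilde X$ around a maximal $\epsilon'$-separated set of rows in the maximum norm, and cluster the columns likewise. If there are more than $K=2\lceil1+4\beta/\epsilon'\rceil^r$ clusters in all, return the uniform matrix.

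2. Let $\omega_{ij}$ be $\epsilon'$ plus the maximum of $p\tilde X$ on the block containing $(i,j)$. Add noise of variance $(\omega_{ij}-p\tilde X_{ij})/t$ to the main batch $Y$. For a sample $i$ and a taxon $j$, set
$$w_{ij}=w_{ji}=t/(\ell\omega_{ij}),\qquad G_{ij}=G_{ji}=\ell^{1/2}w_{ij}Y_{ij}.$$
All other entries of $w$ and $G$ are zero.

3. Put $m=\lceil\epsilon^3\ell/(rK)\rceil$, and call a cluster *small* if it has fewer than $m/(4rK)$ members. Let $P_F$ project onto the space $F\subset\mathbb R^{\mathcal V}$ spanned by the coordinate vectors in small clusters and the restrictions of $\phi$ to row clusters.

4. Consider every family $M$ that is constant on clusters and has entries in $N^{-2}\mathbb Z\cap[-N,N]$. Form
$$\mathcal H_M=I-MG+M\mathcal S[M].$$
Take the components of the $m$ right singular vectors of $(I-P_F)\mathcal H_M$ with smallest singular values, together with the leading $m$ left and right singular vectors of $Y$. Restrict all these vectors to each cluster. Let $P$ and $P'$ project onto the resulting spans in $\mathbb R^n$ and $\mathbb R^p$.

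5. For each $M$, run Algorithm 1, using the same halving batches each time. Convert the output to an estimate of $X^*$ and clip its entries to $[\omega_{ij}/\{(1+\epsilon)p\},\omega_{ij}/p]$.

The operator $\mathcal H_M$ is a matrix-weighted form of the Bethe Hessian (Saade et al., 2014). Related operators are used to reach detection thresholds by Mergny et al. (2024) and Yang et al. (2026).

### 3.4. Selection of the tuning parameters

Write $\|\Delta\|_\omega^2=\sum_{i,j}\Delta_{ij}^2/\omega_{ij}$. Among the clipped candidates, choose one that minimizes $\|Y'-\hat\Theta\|_\omega$, where $Y'$ is the validation batch. Normalizing its rows to sum to one gives $\hat X^{KL}$. There are at most $(2N^3+1)^{Kr^2}$ candidates, so the computation is polynomial in $N$ for fixed $r,\alpha,\beta,\epsilon$.

### 3.5. Estimation under Frobenius loss

For this loss one singular value decomposition supplies the subspaces. We first make the row and column sums of the variances constant. Landa et al. (2022) do this by rescaling, whereas we append rows so as to preserve the loss.

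**Algorithm 3.** From the pilot batch $Y^0$, compute $\hat c_j=\sum_i(p/N_i)^{1/2}Y^0_{ij}$. Put $n'=\lceil\beta n\rceil$. Append to the main batch $Y$ a further $n'-n$ rows of independent Poisson noise, with jump $(p/N_0)^{1/2}$ and variance $(n'-\hat c_j)_+/\{t(n'-n)\}$ in column $j$. Extend $\phi$ by zeros, and take the leading $m=\lceil\epsilon^3\ell\rceil$ singular pairs of $(I-\phi\phi^\top)Y$.

Let $P$ project onto the span of $\phi$ and these left vectors, all restricted to the first $n$ coordinates. Let $P'$ project onto the span of $Y^\top\phi$ and the right vectors. Run Algorithm 1 and convert the output to an estimate of $X^*$. Projecting each row onto the compositions with entries in $[\alpha/p,\beta/p]$ gives $\hat X^F$.

## 4. Theoretical properties

### 4.1. Upper bounds under the low-rank assumption

In this section $C_0$ depends only on $\alpha$ and $\beta$.

**Theorem 1.** *Fix $r$. Assume (2), $\log N=o(\ell)$, and either*

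*(a) $\mu^2\ell\log N=o(nN_0)$, or*

*(b) $p\log N=o(N_0)$, with $\mu$ unrestricted.*

*Then $\hat X^{KL}$ satisfies*
$$\sup_{X^*\in\mathbb B(r,\mu)}EL_{KL}\le\{1+C_0\epsilon+o(1)\}\,\frac d2.$$

**Theorem 2.** *Assume (2) and $r=o(\ell)$. Then $\hat X^F$ satisfies*
$$\sup_{X^*\in\mathbb B(r)}EL_F\le\{1+C_0\epsilon+o(1)\}\,d_\beta,$$
*and its losses obey $L_{KL}\le L_F/(2\alpha)$.*

*Remark 1.* Neither theorem restricts the nonzero singular values or requires $n\asymp p$. For $n=p$, equal depths and bounded $\mu$, both cover $N=n\log^2n$, where the proportion of nonzero counts tends to zero. When $r$ is of order $\ell$, sample proportions already give $EL_F\le np=O(r\ell)$.

### 4.2. Minimax lower bounds

**Theorem 3.** *Suppose that $r=o(n\wedge p)$, $r^2\ell=o(N)$ and $\max_iN_i/N_0$ is bounded. Then*
$$\inf_{\hat X}\sup_{\mathbb B(r)}EL_{KL}\ge\{1-o(1)\}\frac d2,\qquad \inf_{\hat X}\sup_{\mathbb B(r)}EL_F\ge\{1-o(1)\}d_\beta.$$
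*For fixed $r$, the first bound also holds over $\mathbb B(r,\mu)$ whenever $\mu\ge\mu_0$. The constant $\mu_0$ depends only on $r$ and the bound on the depth ratio.*

Since $\epsilon$ is arbitrary, the minimax risks are asymptotic to $d/2$ and $d_\beta$ wherever the corresponding upper and lower bounds both apply.

*Remark 2.* For sparse counts and unrestricted leverage, the Kullback–Leibler constant is not determined here. Theorems 2 and 3 place that risk asymptotically between $d/2$ and $d_\beta/(2\alpha)$. Leverage enters Theorem 1 only through the pilot estimate. The polynomial running time of Algorithm 2 has a large exponent, and the algorithm is not proposed for routine data analysis.

### 4.3. The Poisson-multinomial model

Cao, Zhang & Li (2020) condition on $N$ alone, so that $(N_i)\sim\mathrm{Mult}(N,R)$, and they use unweighted losses. In that setting, (1) is improved as follows.

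**Corollary 1.** *Suppose that $R_i\ge\alpha_R/n$ for a constant $\alpha_R>0$, and that $\ell\log\ell=o(N)$. If $r=o(\ell)$, then uniformly over $\mathbb B(r)$,*
$$\frac pnE\|\hat X^F-X^*\|_F^2\le\{1+C_0\epsilon+o(1)\}\frac{\beta(r-1)n+rp}{\alpha_RN}.$$
*The average Kullback–Leibler risk of $\hat X^F$ is at most this bound divided by $2\alpha$. If $r$ is fixed, $\log N=o(\ell)$ and $\mu^2\ell\log N=o(N)$, then uniformly over $\mathbb B(r,\mu)$,*
$$\frac1n\sum_iED_{KL}(X_i^*,\hat X_i^{KL})\le\{1+C_0\epsilon+o(1)\}\frac{(r-1)n+rp}{2\alpha_RN}.$$

## Appendix: Proofs

### A.1. Preliminaries

For a random vector or field, write $\|x\|_2=(E\|x\|^2)^{1/2}$. We use three standard facts.

First, let $A=\Theta+\xi$, where $\operatorname{rank}\Theta\le r<m$. Let the columns of $V$ be an orthonormal basis of the row space of $\Theta$, and let $P$ project onto the leading $m$ left singular vectors of $A$. Multiplication by $V$ and Weyl's inequality give

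$$\|(I-P)\Theta\|_F\le r^{1/2}\sigma_{m+1}(A)+\|\xi V\|_F,\qquad \sigma_{m+1}(A)\le\sigma_{m+1-r}(\xi)\le\frac{\|\xi\|_F}{(m-r)^{1/2}}.\tag{A1}$$

Second, let $\xi$ have independent Poisson noise entries with variances at most $s$ and jumps at most $h$. Their fourth cumulants are at most $sh^2$. For an orthogonal projection $\Pi$ of rank $k$ on the space of matrices, expansion gives

$$E\|\Pi\xi\|_F^2\le ks,\qquad E\|\Pi\xi\|_F^4\le3(ks)^2+ksh^2.\tag{A2}$$

Third, if the variances of such an $n\times p$ matrix sum to at most $v$ in each row and column, then
$$\operatorname{pr}(\|\xi\|>z)\le\ell\exp\{-z^2/(2v+2hz/3)\}.$$
This is Bernstein's inequality (Tropp, 2012, Theorem 1.6), extended to Poisson variables by binomial approximation. We also use its scalar version.

The following lemmas are proved in §§A.7–A.9. The equations in the first are a regularized form of state evolution for Gaussian factors (Lesieur et al., 2017), although no prior is assumed here.

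**Lemma A1.** *Let $\theta>0$ and $0\preceq\Lambda_i\preceq\Sigma_i$ for $i\in\mathcal V$. There is a family $0\preceq M_i\preceq\Lambda_i$ such that*
$$Q=\Sigma-M,\quad T_i=\Lambda_i^{1/2}\mathcal S[Q]_i\Lambda_i^{1/2},\quad\Psi_i=\{(1+\theta)I+T_i\}^{-1},\quad M_i=\Lambda_i^{1/2}\Psi_i\Lambda_i^{1/2}.$$
*It can be taken constant on clusters if $w$, $\Lambda$ and $\Sigma$ are. It satisfies*
$$\sum_i\operatorname{tr}(M_i\mathcal S[\Sigma]_i)\le\sum_i\operatorname{rank}\Lambda_i.$$

**Lemma A2.** *Let $Z$ be a symmetric matrix with zero diagonal, indexed by a set of size $O(\ell)$. Suppose that its entries above the diagonal are independent Poisson noise, with jumps $o(1)$ and variances $s_{ij}=\{1+o(1)\}w_{ij}=O(1/\ell)$, uniformly.*

*Give $\mathbb R^q$ any Euclidean norm $|\cdot|$, and give fields with values in $\mathbb R^q$ the norm $\|x\|^2=\sum_i|x_i|^2$. Let $M$ be a family with operator norms $O(1)$, let $x^{(0)}$ be a field, and let $\Pi$ be an orthogonal projection on fields of rank $o(\ell)$, all deterministic. Put $\rho^2=\max_i\sum_j|M_ix_j^{(0)}|^2$ and $\mathcal H^0=I-MZ+M\mathcal S[M]$.*

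*For bounded $L\ge1$, there are centred, mutually uncorrelated fields $x^{(1)},\dots,x^{(L)}$ and a field $x$ with the following properties.*

*(i) For every deterministic family $B$ with operator norms $O(1)$, and $0\le k<L$,*
$$E\langle x^{(k+1)},Bx^{(k+1)}\rangle=E\langle x^{(k)},\mathcal S[M^*BM]x^{(k)}\rangle+o(\rho^2).$$

*(ii) $\Pi x=\Pi x^{(0)}$ and $\|x-\sum_{k=0}^Lx^{(k)}\|_2=o(\rho)$.*

*(iii) $\|\mathcal H^0x-x^{(0)}\|_2\le C\|x^{(L)}\|_2+o(\rho)$, where $C$ does not depend on $L$.*

*The remainders are uniform in $x^{(0)}$ and in all objects satisfying the stated bounds.*

**Lemma A3.** *Under the conditions of Theorem 1, the pilot reads yield, in polynomial time, an estimate with $p\max_{i,j}|\tilde X_{ij}-X^*_{ij}|=o(1)$ with probability $1-O(N^{-2})$, uniformly over $\mathbb B(r,\mu)$.*

### A.2. Proof of Theorem 1

Condition on a pilot satisfying Lemma A3. The rows of $pX^*$ at the cluster centres are $\epsilon'/2$-separated and lie in a ball of radius $\beta$ in a normed space of dimension at most $r$. The same holds for columns, so a volume comparison gives at most $K$ clusters. On each block, $p\tilde X$ varies by at most $4\epsilon'$. Hence

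$$\omega_{ij}/(1+\epsilon)\le pX^*_{ij}\le\omega_{ij}.\tag{A3}$$

The matrix $Z=G-EG$ has variances $\{1+o(1)\}w_{ij}$ and jumps $O(N_0^{-1/2})$, as Lemma A2 requires. Fix $0<\theta<1$. Below, $C$ may depend on $r,\alpha,\beta,\epsilon$, but not on $\theta$.

*Step 1: choice of $M$.* Let $\sigma$ be the diagonal matrix of the first $r$ singular values of $\ell^{-1/2}\Theta$. The singular value decomposition gives a field $u$ such that $\ell^{1/2}\Theta_{ij}=u_i^\top u_j$, and such that $\sum u_iu_i^\top=\ell\sigma$ both over samples and over taxa. Thus $EG_{ij}=w_{ij}u_i^\top u_j$.

Let $u^0=P_Fu$. Let $\Sigma_i$ and $\Lambda_i$ be the averages of $uu^\top$ and $(u-u^0)(u-u^0)^\top$ over the cluster containing $i$. Since $P_F$ acts separately on clusters, $\Lambda_i\preceq\Sigma_i$. On the samples, a nonzero linear combination of the components of $u$ equals $\phi$, so $\operatorname{rank}\Lambda_i\le r-1$ there. Take $M$ from Lemma A1 and put $B=\mathcal S[\Sigma]$. Then

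$$\sum_i\operatorname{tr}(B_iM_i)\le d,\qquad C^{-1}\sigma\preceq B_i\preceq C\sigma.\tag{A4}$$

On small clusters $M_i=0$. Every other cluster has at least $\ell/C$ members, so there $\operatorname{tr}(\sigma M_i)\le C$ and $M_i\preceq\Sigma_i\preceq C\sigma$. Together these bound the diagonal entries of $M_i$. With $D=I+\sigma$, it follows that

$$\operatorname{tr}(DM_i)\le C.\tag{A5}$$

We use the norm $|y|^2=y^\top Dy$. By (A5), the operator norm $\|D^{1/2}M_iD^{-1/2}\|$ of $M_i$ is at most $C$.

*Step 2: second moments.* Write $u_i-u_i^0=\Lambda_i^{1/2}g_i$, with $g_i$ in the range of $\Lambda_i$. The cluster average of $gg^\top$ is the projection onto that range, which commutes with $\Psi_i$. Define

$$x_i^{(0)}=u_i-\Lambda_i^{1/2}\Psi_ig_i,\qquad\Xi_i=\Lambda_i^{1/2}\Psi_i^2\Lambda_i^{1/2}\preceq M_i.$$

The cluster averages of $x^{(0)}u^\top$, $(u-x^{(0)})(u-x^{(0)})^\top$ and $x^{(0)}x^{(0)\top}$ are, respectively,

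$$Q,\qquad\Xi,\qquad\Gamma=Q-(M-\Xi).$$

As $\Gamma\preceq\Sigma$, (A5) gives $\rho^2\le C\ell$.

Consider the order-preserving linear map $\mathcal N(A)_i=M_i\mathcal S[A]_iM_i$. Since $\Psi T\Psi=\Psi-(1+\theta)\Psi^2$, we have
$$\mathcal N(Q)=M-(1+\theta)\Xi\preceq M-\Xi.$$
If $\sum_{k=1}^L\mathcal N^k(\Gamma)\preceq M-\Xi$, then the sum up to $L+1$ is at most $\mathcal N(\Gamma+M-\Xi)=\mathcal N(Q)$. By induction from $L=0$,

$$\sum_{k\ge1}\mathcal N^k(\Gamma)\preceq M-\Xi.\tag{A6}$$

Next, $Q\succeq\Lambda-M$ implies
$$Q-\mathcal N(Q)-\theta M\succeq\Lambda^{1/2}(I-\Psi)\{I-(1+\theta)\Psi\}\Lambda^{1/2}\succeq0.$$
Telescoping yields $\sum_{k\ge1}\mathcal N^k(M)\preceq\mathcal N(Q)/\theta\preceq M/\theta$. Also $\mathcal N(D^{-1})\preceq CM^2\preceq CM$. Therefore

$$\sum_{k\ge1}\mathcal N^k(D^{-1})\preceq CM/\theta.\tag{A7}$$

By (A5)–(A7), some $1\le L\le\lceil\theta^{-3}\rceil$ satisfies

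$$\sum_i\operatorname{tr}\{D\,\mathcal N^L(\Gamma+D^{-1})_i\}\le C\theta^2\ell.\tag{A8}$$

*Step 3: an accurate field near the null space.* Let $\Pi$ project each component onto the span of the cluster restrictions of the components of $u$. It has rank at most $r^2K$, and $(EG)\Pi=EG$. Apply Lemma A2. For $0\preceq A_i\preceq CD$, iteration of part (i) gives
$$E\sum_ix_i^{(k)\top}A_ix_i^{(k)}=\sum_i\operatorname{tr}\{A_i\mathcal N^k(\Gamma)_i\}+o(\ell)\qquad(1\le k\le L).$$
Here we used that $\mathcal S$ depends only on cluster averages. Part (ii), (A6) and (A4) now imply

$$E\sum_i(u_i-x_i)^\top B_i(u_i-x_i)\le\sum_i\operatorname{tr}(B_iM_i)+o(\ell)\le d+o(\ell).\tag{A9}$$

Moreover, $(EG)x=(EG)x^{(0)}=\mathcal S[Q]u$, and
$$x^{(0)}-M\mathcal S[Q]u=(I-M\mathcal S[Q])u^0+\theta\Lambda^{1/2}\Psi g.$$
The first term has components in $F$. The second has squared norm $\theta^2\sum_i\operatorname{tr}(D\Xi_i)\le C\theta^2\ell$. By part (iii) and (A8), for large $\ell$,

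$$\|(I-P_F)\mathcal H_Mx\|_2\le C\theta\ell^{1/2}.\tag{A10}$$

*Step 4: few singular values are small.* Apply Lemma A2 with $\Pi=0$, starting in turn from each member of an orthonormal basis of fields. In each case $\rho\le C$, and the sum of $x_i^{(0)}x_i^{(0)\top}$ over the basis is $D^{-1}$. The resulting fields are the columns of a random operator $\mathcal T$. By (A7) and (A8), for large $\ell$,
$$E\|\mathcal T\|_F^2\le C\ell/\theta,\qquad E\|\mathcal H^0\mathcal T-I\|_F^2\le C\theta^2\ell.$$

Suppose that $\mathcal H^0$ has at least $m/2$ singular values not exceeding $2\theta^{3/4}$. Projecting onto their left singular vectors shows that
$$(m/2)^{1/2}\le2\theta^{3/4}\|\mathcal T\|_F+\|\mathcal H^0\mathcal T-I\|_F.$$
By Markov's inequality this event has probability at most $C\theta^{1/2}$. Let $\mathcal E$ be the intersection of its complement with $\{\|G\|\le N\}$. Since $E\|G\|_F^2\le CN$, we have $\operatorname{pr}(\mathcal E^c)\le C\theta^{1/2}+o(1)$.

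The difference between $(I-P_F)\mathcal H_M$ and $\mathcal H^0$ has rank at most $r\dim F+r^2K\le m/4+O(1)$. On $\mathcal E$, therefore, $(I-P_F)\mathcal H_M$ has at most $m$ singular values not exceeding $2\theta^{3/4}$.

The map $y\mapsto D^{1/2}y$ turns $|\cdot|$ into the standard norm and $M_i$ into $D^{1/2}M_iD^{-1/2}$. It leaves spans of components unchanged. Round this new family to the grid of Algorithm 2. On $\mathcal E$ the operator changes by $O(N^{-1})$, while $\|x\|_2=O(N^{1/2})$ because $\|\Theta\|_F^2\le\beta N$. The $(m+1)$th smallest singular value of the rounded operator thus exceeds $\theta^{3/4}$. Let $y$ be the projection of $x$ onto its $m$ lowest right singular vectors, expressed in the original coordinates. By (A10),

$$E(\|x-y\|^21_{\mathcal E})\le C\theta^{1/2}\ell.\tag{A11}$$

*Step 5: risk of this candidate.* Its projections $P$ and $P'$ act separately on clusters and fix the components of $y$. On a block $(a,b)$, write $U_a$ and $y_a$ for the matrices with rows $u_i^\top$ and $y_i^\top$, $i\in a$. Then
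$$\begin{aligned}\ell\|\Theta_{ab}-P_a\Theta_{ab}P_b'\|_F^2&\le\ell\|(I-P_a)\Theta_{ab}\|_F^2+\ell\|\Theta_{ab}(I-P_b')\|_F^2\\&\le\|(U_a-y_a)U_b^\top\|_F^2+\|U_a(U_b-y_b)^\top\|_F^2.\end{aligned}$$
Summing with the weights $w$ gives
$$t\|\Theta-P\Theta P'\|_\omega^2\le\sum_{i\in\mathcal V}(u_i-y_i)^\top B_i(u_i-y_i).$$

On $\mathcal E$ we use (A9) and (A11). The subspaces also contain the leading singular vectors of $Y$, so (A1) and (A2) give $E\|\Theta-P\Theta P'\|_\omega^4\le C\ell^2$. Applying the Cauchy–Schwarz inequality on $\mathcal E^c$, we obtain
$$tE\|\Theta-P\Theta P'\|_\omega^2\le d+C\theta^{1/4}\ell+o(\ell).$$

Choose $\theta$ so that $C\theta^{1/4}\le\epsilon$. The projections have rank at most $(r+1)Km=O(\epsilon^3\ell)$, so the halving error in Proposition 1 is $O(\epsilon^2d)$, with a constant depending only on $\alpha$ and $\beta$. By (A3), clipping cannot increase the error. This candidate, whose index depends only on $X^*$ and the pilot, therefore has error $\Delta_0$ satisfying
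$$E\|\Delta_0\|_\omega^2\le\{1+C_0\epsilon+o(1)\}d.$$

*Step 6: selection.* Condition on all candidates. For a candidate error $\Delta$, let $\xi(\Delta)=\sum_{i,j}(Y'_{ij}-\Theta_{ij})\Delta_{ij}/\omega_{ij}$. By (A3), this is a sum of independent Poisson noise terms with jumps at most one in absolute value and total variance at most $\|\Delta\|_\omega^2/\epsilon$. Since $e^z-1-z\le z^2$ for $|z|\le1$,
$$E\exp[\epsilon^2\{2\xi(\Delta)-\epsilon\|\Delta\|_\omega^2\}/4]\le1.$$

The selected error $\hat\Delta$ minimizes $\|\Delta\|_\omega^2-2\xi(\Delta)$. Comparing it with $\Delta_0$, and bounding the expected maximum over candidates by Jensen's inequality, gives
$$(1-\epsilon)E\|\hat\Delta\|_\omega^2\le E\|\Delta_0\|_\omega^2+4\epsilon^{-2}Kr^2\log(2N^3+1).$$
The last term is $o(\ell)$. Finally, for positive $a$ and $b$,

$$\frac{(a-b)^2}{2(a\vee b)}\le a\log\frac ab-a+b\le\frac{(a-b)^2}{2(a\wedge b)}.\tag{A12}$$

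Normalizing an estimated row cannot increase the sum of the middle expression over that row, because $\log s\le s-1$. Hence $L_{KL}\le(1+\epsilon)\|\hat\Delta\|_\omega^2/2$, which proves the theorem. ∎

### A.3. Proof of Theorem 2

*Step 1: reduction to one direction.* Put $c_j=p\sum_iX^*_{ij}$, so that $c_j\le n'$ and $\sum_jc_j=np$. Bernstein's inequality and (2) give $\max_j|\hat c_j-c_j|=o(n)$ with probability $1-O(N^{-2})$. Condition on such a pilot.

Extend $\Theta$ by zero rows and put
$$\lambda^2=(n'+p)/t,\qquad Z=(Y-\Theta)/\lambda,\qquad a=p/(n'+p),\qquad b=1-a.$$
The variances of $Z$ are $O(1/\ell)$ and its jumps are $o(1)$. The variances sum to $a+o(1)$ in every row and to $b+o(1)$ in every column.

Let $\Phi=I-\phi\phi^\top$, $A=\Phi Y/\lambda$ and $\Theta^c=\Phi\Theta/\lambda$. The rank of $\Theta^c$ is at most $r-1$. Let $P_A$ and $P'_A$ project onto the leading $m$ singular vectors of $A$. For a singular triple $(\sigma,u,v)$ of $\Theta^c$, set
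$$e=\sigma^2\{\|(I-P_A)u\|^2+\|(I-P'_A)v\|^2\}.$$
The ranges of $P$ and $P'$ contain $\phi$ and $Y^\top\phi$, and $E\|(Y-\Theta)^\top\phi\|^2=p/t$. Bounding the error by its two one-sided parts, as in Step 5 above, gives

$$E\|\Theta-P\Theta P'\|_F^2\le p/t+\lambda^2\sum Ee,\tag{A13}$$

where the sum is over the singular triples. We show that $Ee\le1+2\epsilon+o(1)$ uniformly.

This is immediate if $\sigma^2\le1/2+\epsilon$, so assume otherwise. Put $z^2=(\sigma^2+a)(\sigma^2+b)/\sigma^2$ and $z_0=\sqrt a+\sqrt b$. Then $z^2-z_0^2=(\sigma-\sqrt{ab}/\sigma)^2\ge\epsilon^2$. Hence $z\ge(1+c)^2z_0$ for some $c=c(\epsilon)>0$.

*Step 2: the discarded singular values.* Use bold type for the symmetric dilation of a rectangular matrix, and let $\tau=\sigma_{m+1}(A)$. The moment bound (A16), proved below, gives $E\operatorname{tr}\mathbf Z^{2k}\le(n'+p)\{z_0+o(1)\}^{2k}$ for each fixed $k$. By (A1) and $r=o(\ell)$,
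$$E\tau^{2k}\le C\{z_0+o(1)\}^{2k},$$
with $C$ independent of $k$. Thus $\mathcal E=\{\tau\le(1+c)z_0\}$ has probability tending to one. Also
$$e\le(\tau+\|Zv\|)^2+(\tau+\|Z^\top u\|)^2.$$
By (A2) the right-hand side has bounded second moment, so $E(e1_{\mathcal E^c})=o(1)$.

*Step 3: an approximate singular pair.* Apply Lemma A2 to $\mathbf Z$, with $q=1$ and $w=s$. Let $M$ equal $m_1=(1+a/\sigma^2)/z$ on rows and $m_2=(1+b/\sigma^2)/z$ on columns. Then $m_1m_2=\sigma^{-2}$, both numbers are of order $1/\sigma$, and
$$I+M\mathcal S[M]=zM+o(\sigma^{-2}).$$

Take $x^{(0)}=(\xi_1u,\xi_2v)$ with $\xi_k=\sigma^{3/2}m_k^{1/2}$. Then $M\mathbf\Theta^cx^{(0)}=x^{(0)}$ and $\rho=O(1)$. Let $\Pi$ project onto the direct sum of the column and row spaces of $\Theta$. Part (ii) gives $\mathbf\Theta^cx=\mathbf\Theta^cx^{(0)}$ and $x\perp\phi$. Part (iii), followed by multiplication of the row part by $\Phi$, yields
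$$\|(z-\mathbf A)x\|_2\le Cz\{\|x^{(L)}\|_2+o(1)\}.$$
On $\mathcal E$ we have $z-\tau\ge z/C$. The projection $\mathbf P=P_A\oplus P_A'$ commutes with $\mathbf A$, so

$$\|(I-\mathbf P)x\,1_{\mathcal E}\|_2\le C\|x^{(L)}\|_2+o(1).\tag{A14}$$

Let $A_k$ and $B_k$ be the expected squared norms of the row and column parts of $x^{(k)}$. Part (i) gives
$$A_{k+1}=bm_1^2B_k+o(1),\qquad B_{k+1}=am_2^2A_k+o(1).$$
The two-step ratio is $ab/\sigma^4\le(1+2\epsilon)^{-2}$, and $A_1,B_1=O(1)$. Hence (A14) tends to zero, uniformly in $\sigma$, as first $\ell$ and then $L$ tend to infinity. Furthermore,
$$\sum_{k=1}^LA_k\le V+o(1),\qquad V=\xi_1^2\,\frac{b/\sigma^2+ab/\sigma^4}{1-ab/\sigma^4}.$$

Approximate $\sigma u$ by the row part of $x$ multiplied by the bounded factor $\sigma\xi_1/(\xi_1^2+V)$. Up to $o(1)$, the mean squared error is at most
$$\frac{\sigma^2V}{\xi_1^2+V}=b\,\frac{\sigma^2+a}{\sigma^2+b}.$$
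This agrees with the white-noise formula of Benaych-Georges & Nadakuditi (2012). Treating $v$ in the same way and using (A14), we find
$$Ee\le b\frac{\sigma^2+a}{\sigma^2+b}+a\frac{\sigma^2+b}{\sigma^2+a}+o(1)=1-\frac{(a-b)^2\sigma^2}{(\sigma^2+a)(\sigma^2+b)}+o(1).$$

Thus (A13) is at most $\{1+2\epsilon+o(1)\}d_\beta/t$. Proposition 1 adds $O\{\epsilon(\beta r\ell)^{1/2}\}$ to the root mean squared error, and the final projection cannot increase it. The comparison of the two losses follows from (A12). ∎

### A.4. Proof of Theorem 3

Fix $1\le\beta'<\beta$. Let $f$ be a composition equal to $\beta'/p$ on a set $J$ of $\lfloor cp\rfloor$ taxa and constant elsewhere. Choose $c>0$ and then $\eta>0$ small enough that $[(1-2\eta)f_j,(1+2\eta)f_j]\subset[\alpha/p,\beta/p]$ for all $j$. If $\beta'=1$, take $c=1/2$.

For $1\le k<r$, choose vectors $v_k$ with disjoint supports in $J$, each having $\lfloor|J|/(2r)\rfloor$ entries $\eta$ and equally many entries $-\eta$. Choose vectors $u_k$ with disjoint supports, each having $\lfloor n/(2r)\rfloor$ entries $N_0/N_i$ and equally many entries $-N_0/N_i$. Set $u_0=1_n$ and $v_0=0$. The $u_k$ are orthogonal for $\|u\|_N^2=\sum_iN_iu_i^2$, with $\|u_k\|_N^2\gtrsim N/r$. For $k\ge1$, $\|v_k\|^2\asymp p/r$.

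Choose $\tau$ with $r\ell/N=o(\tau^2)$ and $r\tau^2\to0$. Put $a_{i0}=0$. Draw all other $a_{ik}$ and all $b_{jk}$ independently from the density $\tau^{-1}\cos^2\{\pi x/(2\tau)\}$ on $[-\tau,\tau]$. Define
$$X_{ij}=f_j\Big\{1+\sum_{k=0}^{r-1}(u_{ik}+a_{ik})(v_{jk}+\tilde b_{jk})\Big\},\qquad\tilde b_{jk}=b_{jk}-\sum_lf_lb_{lk}.$$
This matrix has unit row sums and rank at most $r$. Eventually $|X_{ij}/f_j-1|\le\eta+5\tau+2r\tau^2\le2\eta$, so $X\in\mathbb B(r)$.

Let $\partial$ denote differentiation in one prior coordinate, and let $\mathcal I=\sum_{i,j}N_i(\partial X_{ij})^2/X_{ij}$ be its Fisher information. For a smooth functional $\psi$ and any estimator $\hat\psi$, the van Trees inequality (Gill & Levit, 1995) states that
$$E(\hat\psi-\psi)^2\ge\frac{(E\partial\psi)^2}{E\mathcal I+\pi^2/\tau^2}.$$

Let $P_0$ project onto the span of the $v_k$, and define
$$\psi_{ik}=\langle X_i,v_k\rangle,\qquad\psi'_{jk}=\sum_iN_iu_{ik}\{(I-P_0)X_i\}_j.$$
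Define their estimates by substituting $\hat X$. Bessel's inequality gives
$$L_F\ge\sum_{i,\,k\ge1}\frac{pN_i(\hat\psi_{ik}-\psi_{ik})^2}{\|v_k\|^2}+\sum_{j,\,k\ge0}\frac{p(\hat\psi'_{jk}-\psi'_{jk})^2}{\|u_k\|_N^2}.$$

For the coordinate $a_{ik}$,
$$E\partial\psi_{ik}=\beta'\|v_k\|^2/p,\qquad E\mathcal I\le N_i(\beta'\|v_k\|^2/p+4\tau^2)/(1-2\eta).$$
For the coordinate $b_{jk}$, we have $\partial X_i=(u_{ik}+a_{ik})f_j(e_j-f)$, where $e_j$ is the $j$th coordinate vector. Since $P_0f=0$ and $(P_0)_{jj}=O(r/p)$,
$$E\partial\psi'_{jk}=\{1-o(1)\}f_j\|u_k\|_N^2,\qquad E\mathcal I\le f_j(\|u_k\|_N^2+N\tau^2)/(1-2\eta).$$

By the choice of $\tau$, the terms in $\tau^2$ and the prior information are negligible. Each term of the first sum has expectation at least $\{1-2\eta-o(1)\}\beta'$. Each term of the second has expectation at least $\{1-2\eta-o(1)\}pf_j$. Therefore every matrix-valued estimator has Bayes risk
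$$EL_F\ge\{1-2\eta-o(1)\}\{\beta'(r-1)n+rp\}.$$
Letting $\eta\to0$ and then $\beta'\to\beta$ proves the Frobenius bound.

For the Kullback–Leibler bound, take $\beta'=1$. Clipping $\hat X_{ij}$ to $[(1-2\eta)/p,(1+2\eta)/p]$ cannot increase the middle expression in (A12). Thus $L_{KL}$ is at least the Frobenius loss of the clipped matrix divided by $2(1+2\eta)$, and the bound follows.

Finally, fix $r$. The column space of $X$ lies in the span of $1_n$ and the $u_k+a_k$. Its row space lies in the span of $1_p+\tilde b_0$ and the $(v_k+\tilde b_k)/\eta$, where $k\ge1$. These vectors have bounded entries. Their Gram matrices, divided by $n$ and $p$, eventually have eigenvalues bounded below by a constant depending only on $r$ and the depth ratio. Hence the prior is supported on $\mathbb B(r,\mu_0)$. ∎

### A.5. Proof of Corollary 1

The condition $\ell\log\ell=o(N)$ implies $\ell\log N=o(N)$. Chernoff's bound then gives $nN_0\ge\{1-o(1)\}\alpha_RN$ with probability $1-O(N^{-2})$. The two unweighted losses are at most $L_F/(nN_0)$ and $L_{KL}/(nN_0)$. Apply Theorems 1 and 2 conditionally on the depths. Those theorems hold along every admissible sequence of depths, so their bounds are uniform on this event. ∎

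### A.6. Proof of Proposition 1

Put $\Theta_k=P_k\Theta P_k'$. The projections decrease with $k$, so $\Theta_{k+1}=P_{k+1}\Theta_kP'_{k+1}$. Conditional on earlier batches, $\xi=A_k-\Theta_k$ satisfies $E\|\xi\|_F^2\le\beta m_k^2/t_k$. For an orthonormal basis $V$ of the row space of $\Theta_k$, it also satisfies $E\|\xi V\|_F^2\le\beta rm_k/t_k$.

For $k<J$ we have $m_{k+1}-r\ge m_k/4$. Applying (A1) on both sides gives
$$(E\|\Theta_{k+1}-\Theta_k\|_F^2)^{1/2}\le6(\beta rm_k/t_k)^{1/2}.$$
Also $E\|A_J-\Theta_J\|_F^2\le2\beta rm_J/t_J$. Since $m_k/t_k=4m2^{-k/2}/\epsilon$, Minkowski's inequality and a geometric sum finish the proof. ∎

### A.7. Proof of Lemma A1

The equations define a continuous map of the compact convex set $\{0\preceq M\preceq\Lambda\}$ into itself. This map preserves constancy on clusters when the inputs have that property. Brouwer's theorem gives a fixed point.

Put $A_i=\Lambda_i^{1/2}(I-\Psi_i)^{1/2}$ and $B_i=\Lambda_i^{1/2}\Psi_i(I-\Psi_i)^{-1/2}$. Then $M_i=A_iB_i^\top$ and $A_iA_i^\top=\Lambda_i-M_i\preceq Q_i$. We have
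$$\operatorname{tr}(M_iM_j)=\operatorname{tr}\{(B_i^\top A_j)(B_j^\top A_i)\}\le\tfrac12\|B_i^\top A_j\|_F^2+\tfrac12\|B_j^\top A_i\|_F^2.$$
By symmetry of $w$,
$$\sum_i\operatorname{tr}(M_i\mathcal S[M]_i)\le\sum_i\operatorname{tr}(B_i^\top\mathcal S[Q]_iB_i)=\sum_i\operatorname{tr}\{T_i\Psi_i^2(I-\Psi_i)^{-1}\}.$$
Add $\sum_i\operatorname{tr}(M_i\mathcal S[Q]_i)=\sum_i\operatorname{tr}(T_i\Psi_i)$ to both sides. Since $\Psi_i(I-\Psi_i)^{-1}=(\theta I+T_i)^{-1}$,
$$\sum_i\operatorname{tr}(M_i\mathcal S[\Sigma]_i)\le\sum_i\operatorname{tr}\{T_i(\theta I+T_i)^{-1}\}\le\sum_i\operatorname{rank}\Lambda_i.\qquad∎$$

### A.8. Proof of Lemma A2

The argument adapts the creation operators of free probability (Lehner, 1999) to Poisson noise. It follows the principle that crossing terms are negligible, as in Bandeira et al. (2023).

Consider the pairs $e=\{i,j\}$ with $s_e>0$, and write $Z_e=h_e(\pi_e-E\pi_e)$. The orthonormal Charlier polynomials of a Poisson variable $\pi$ with mean $\lambda$ satisfy
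$$(\pi-\lambda)c_k=\{\lambda(k+1)\}^{1/2}c_{k+1}+kc_k+(\lambda k)^{1/2}c_{k-1}.$$
Define $a_ec_k(\pi_e)=k^{1/2}c_{k-1}(\pi_e)$, acting on products of these polynomials. Then $a_ea_f^*-a_f^*a_e=1_{\{e=f\}}$, and $\sum_e\|a_ey\|_2^2\le k\|y\|_2^2$ for polynomial fields of degree at most $k$.

Let $A_e$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Multiplication by $Z$ equals $\mathcal C+\mathcal C^*+\mathcal D$, where
$$\mathcal C=\sum_es_e^{1/2}A_ea_e^*,\qquad\mathcal D=\sum_eh_eA_ea_e^*a_e.$$
The operator $\mathcal D$ is block diagonal in the Charlier basis. It annihilates deterministic fields and has norm at most $k\max_eh_e$ on degrees at most $k$.

Let $\mathcal S_s$ be $\mathcal S$ with weights $s$. For a deterministic family $B$, the commutation relation gives $\mathcal C^*B\mathcal C=\mathcal S_s[B]+\mathcal R$, where $\mathcal R$ preserves degree and
$$E\langle y',\mathcal Ry\rangle=\sum_{j,i,i'}(s_{ij}s_{i'j})^{1/2}E\langle a_{i'j}y'_i,B_ja_{ij}y_{i'}\rangle.$$
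Apply the Cauchy–Schwarz inequality, noting that ordered pairs count each $e$ twice. For fields of degree at most $k$,

$$\|(\mathcal C^*B\mathcal C-\mathcal S_s[B])y\|_2\le2k\max_es_e\,\max_j\|B_j\|\,\|y\|_2.\tag{A15}$$

Taking $B=I$ and using duality shows that $\mathcal C$, $\mathcal C^*$ and $Z$ have norms at most $C+o(1)$ on any bounded range of degrees. The constant $C$ does not depend on that range.

Define
$$x^{(k+1)}=M\mathcal Cx^{(k)},\qquad x=x^{(0)}+(I-\Pi)\sum_{k=1}^Lx^{(k)}.$$
The field $x^{(k)}$ involves only Charlier products of total degree $k$, which gives centring and uncorrelatedness. We have $\|x^{(1)}\|_2^2=\sum_{i,j}s_{ij}|M_ix_j^{(0)}|^2=O(\rho^2)$, and hence $\|x^{(k)}\|_2=O(\rho)$ for bounded $k\ge1$.

For $k\ge1$, part (i) follows from (A15). For $k=0$ the identity is exact with weights $s$, and changing to $w$ costs $o(1)\sum_{i,j}w_{ij}|M_ix_j^{(0)}|^2=o(\rho^2)$.

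For part (ii), duality gives $\|\sum_ea_e^*f_e\|_2^2\le k\sum_e\|f_e\|_2^2$ when the $f_e$ have degree $k-1$. Thus, for a deterministic unit field $\zeta$ and $k\ge1$,
$$E\langle\zeta,x^{(k)}\rangle^2\le2k\max_es_e\sum_i|\zeta_i|^2\sum_jE|M_ix_j^{(k-1)}|^2=O(\rho^2/\ell).$$
Summing over an orthonormal basis of the range of $\Pi$ proves part (ii).

For part (iii), $MZx^{(0)}=x^{(1)}$. For $k\ge1$, (A15) gives
$$MZx^{(k)}=x^{(k+1)}+M\mathcal S[M]x^{(k-1)}+o(\rho)$$
in the norm $\|\cdot\|_2$. When $k=1$, the change from $s$ to $w$ is justified by
$$\sum_i\Big|\sum_j(s_{ij}-w_{ij})M_jx_i^{(0)}\Big|^2\le o(1)\sum_{i,j}w_{ij}|M_jx_i^{(0)}|^2=o(\rho^2).$$
Summing over $k$, and using part (ii) and the boundedness of $Z$ on bounded degrees, we obtain
$$\mathcal H^0x=x^{(0)}-x^{(L+1)}+M\mathcal S[M]x^{(L)}+o(\rho).$$
Since $\|x^{(L+1)}\|_2\le C\|x^{(L)}\|_2$, this proves part (iii). ∎

We also record the moment bound used in §A.3. In that setting, (A15) shows that on bounded degrees $\mathcal C$ has norm at most $\sqrt a+o(1)$ from rows to columns, and at most $\sqrt b+o(1)$ from columns to rows. For $\mathcal C^*$ these bounds are reversed. Therefore $\mathbf Z$ has norm at most $\sqrt a+\sqrt b+o(1)$ in each direction. Applying it $k$ times to each coordinate vector gives

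$$E\operatorname{tr}\mathbf Z^{2k}\le(n'+p)\{\sqrt a+\sqrt b+o(1)\}^{2k}.\tag{A16}$$

### A.9. Proof of Lemma A3

Under (b), divide the pilot counts by $\epsilon N_i$ and apply Bernstein's inequality to each entry.

Under (a), thin the pilot counts to the common depth $N_0$, so that in this proof $\Theta=(pN_0)^{1/2}X^*$. Use half of them to form $Y=\Theta+\xi$. Bernstein's inequality gives $\|\xi\|\le\lambda=C(\ell\log N)^{1/2}$ with probability $1-O(N^{-2})$. Work on this event.

Let $USV^\top$ be the part of the singular value decomposition of $Y$ with singular values above $\lambda$. Its rank is at most $r$. We use a skeleton-type approximation (Goreinov et al., 1997). Substituting $\Theta=Y-\xi$ gives
$$\Theta VS^{-1}U^\top\Theta=USV^\top-UU^\top\xi-\xi VV^\top+\xi VS^{-1}U^\top\xi.$$
This differs from $\Theta$ by at most $5\lambda$ in operator norm. The row and column spaces of the difference lie in those of $\Theta$, so its entries are at most $5\lambda\mu/(np)^{1/2}$ in absolute value.

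Entry $(i,j)$ of the approximation is $f_i^\top S^{-1}g_j$, where $f_i=V^\top\Theta^\top e_i$ and $g_j=U^\top\Theta e_j$. Both $S^{-1}U^\top\Theta$ and $\Theta VS^{-1}$ have norm at most two. Hence
$$\|S^{-1}f_i\|\le2(\mu/n)^{1/2},\qquad\|S^{-1}g_j\|\le2(\mu/p)^{1/2}.$$

Split the other half of the pilot into $\lceil C\log N\rceil$ batches. Each gives unbiased estimates of the coordinates of $f_i$ and $g_j$, with variance $O(\log N)$. By Chebyshev's and Hoeffding's inequalities, the coordinatewise medians $\hat f_i$ and $\hat g_j$ all have error $O\{(\log N)^{1/2}\}$ with probability $1-O(N^{-2})$. On that event,
$$|\hat f_i^\top S^{-1}\hat g_j-\Theta_{ij}|\le C\Big\{\frac{\lambda\mu}{(np)^{1/2}}+\Big(\frac{\mu\ell\log N}{np}\Big)^{1/2}+\frac{\log N}\lambda\Big\}\le C\mu\Big(\frac{\ell\log N}{np}\Big)^{1/2}.$$

Set $\tilde X_{ij}=(pN_0)^{-1/2}\hat f_i^\top S^{-1}\hat g_j$. Then
$$p\max_{i,j}|\tilde X_{ij}-X^*_{ij}|\le C\mu\{\ell\log N/(nN_0)\}^{1/2}=o(1).\qquad∎$$
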